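# Retention Fairness in Linear Environments: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

ReFair [1] learns a recommendation policy while balancing the retention of two user groups. Its main theorem asserts that, in a $d$-dimensional linear environment, $T$ rounds incur $\tilde O(\sqrt{d^3T})$ regret and $\tilde O(d\sqrt T)$ fairness violation.

This paper gives a short, self-contained analysis built on two lemmas. We prove the fairness bound at the stated rate. We prove the regret bound at the stated rate under a property that the original proof takes for granted: re-solving the policy problem loses no estimated value between model updates. This property can fail, and we give an instance on which ReFair has linear regret. The regret claim is therefore false as printed, so we do not prove it in that form. After a change to the policy step, the same two lemmas give both rates without assuming the property.

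## KEYWORDS

recommender system, retention fairness, linear MDP, regret analysis

## 1 INTRODUCTION

A recommender system that serves one group poorly loses that group's users and cannot bring them back. ReFair [1] addresses this problem with model-based reinforcement learning. In each round, it maximizes an optimistic estimate of long-term reward subject to a relaxed constraint on the retention gap. It refits its environment model only when the determinant of the feature covariance matrix doubles.

Theorem 3.4 of [1] bounds the regret and the fairness violation of this procedure. Its proof, the only one we know of, uses a main lemma and five auxiliary lemmas. It imports four results on linear regression and invokes the elliptical potential inequality twice. It also treats as a constant an importance ratio between the optimal and learned policies, which can be infinite.

Much of this machinery can be removed. Reward, value and retention errors are all errors of one regression with targets in $[0,1]$. The retention error bound holds for all policies at once, so no change of policy is needed. Finally, the update rule itself caps the squared uncertainty spent between updates, so counting updates replaces the potential argument.

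The contributions are the following.

- **A short proof.** Theorem 3.3 follows from two lemmas, using only textbook Hoeffding-type inequalities and the volume bound for nets. It gives the fairness bound of [1] with no importance ratio. It gives the regret bound with one explicit additional term, which the original proof takes to be zero.
- **A counterexample.** Proposition 4.1 shows that this term cannot be deleted.
- **A repair.** Theorem 4.2 attains both rates, with no additional term, by a different policy step.

## 2 PRELIMINARY

There are $U$ users in two nonempty groups $g\in\{1,2\}$, a finite action set, and rounds $t=0,\dots,T$. Let $\mathcal F_t$ be the history up to and including the states $s_{u,t}$, and let $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. Given $\mathcal F_t$, the system selects a policy $\pi_t$. Each user then independently draws an action $a_{u,t}\sim\pi_t(\cdot|s_{u,t})$, a reward $r_{u,t}\in[0,1]$ with mean $r(s_{u,t},a_{u,t})$, and a next state from $\mathbb P(\cdot|s_{u,t},a_{u,t})$.

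Departed users occupy an absorbing state $o$ with zero reward. Write $\chi(s)=\mathbb 1[s\ne o]$, and let $H=1/(1-\gamma)$, where $\gamma$ is the discount factor.

**Linear environment.** Let $\mathbb Pv(s,a)$ be the mean of $v$ at the next state. For a known feature map $\phi$ into $\mathbb R^d$ with $\|\phi\|\le1$,

$$
r=\phi^\top\theta_*,\qquad \mathbb Pv=\phi^\top\mu_*^\top v,\qquad \|\theta_*\|\le\sqrt d,\qquad \|\mu_*^\top v\|\le\sqrt d\,\|v\|_\infty. \tag{1}
$$

The state may include the group label.

**Objective.** Let $d_t$ and $d_t^{(g)}$ be the empirical state distributions of the population and of group $g$. The notation $\mathbb E_{d_t,\pi}$ averages over $s\sim d_t$ and $a\sim\pi(\cdot|s)$. For $w\ge0$, the retention gap is

$$
C_t(\pi)=\mathbb E_{d_t^{(1)},\pi}[\mathbb P\chi]-w\,\mathbb E_{d_t^{(2)},\pi}[\mathbb P\chi].
$$

Let $Q_h^\pi$ be the discounted action value of $\pi$ over rounds $h,\dots,T$. For a policy class $\Pi$, the ideal problem [1, Eq. (2)] is

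$$
V_t^*=\max_{\pi\in\Pi}\ \mathbb E_{d_t,\pi}[Q_t^\pi]\quad\text{subject to}\quad |C_t(\pi)|\le\epsilon. \tag{2}
$$

As in [1], a solution $\pi_t^*$ is assumed to exist in every round. The analysis in [1] drops $\epsilon$, so its theorem corresponds to $\epsilon=0$. We allow any $\epsilon\ge0$.

**Performance measures.** The learner's return from round $t$ is $W_t=\mathbb E_t\big[\sum_{k=0}^{T-t}\gamma^k\frac1U\sum_u r_{u,t+k}\big]$. The quantities to be bounded are

$$
\mathrm{Regret}(T)=\sum_{t<T}(V_t^*-W_t),\qquad \mathrm C_{\rm reg}(T)=\sum_{t<T}|C_t(\pi_t)|.
$$

The failure probability $\varsigma\le1/2$ is fixed, as in [1]. We put $\ell=\log(4/\varsigma)$ and take $T\ge\ell^2$.

## 3 A SHORTER ROUTE TO THE THEORETICAL GUARANTEES

This section specifies ReFair, including the conventions that [1] leaves implicit, and states the guarantees. All proofs are in Section 7.

### 3.1 Policy Improvement

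Given estimates $\hat r_t,\hat{\mathbb P}_t$ and a bonus $b_t$, set $\hat V^\pi_{t,T+1}=0$ and, for $h\le T$,

$$
\hat Q^\pi_{t,h}=\big[\hat r_t+b_t+\gamma\hat{\mathbb P}_t\hat V^\pi_{t,h+1}\big]_0^H. \tag{3}
$$

The brackets denote truncation to $[0,H]$, which supplies the bound $V_{\max}$ used in [1]. Future actions can be valued in two usual ways, and our results cover both:

$$
\hat V^\pi_{t,h}(s)=\sum_a\pi(a|s)\hat Q^\pi_{t,h}(s,a)\ \ \text{(evaluation)},\qquad \hat V^\pi_{t,h}(s)=\max_a\hat Q^\pi_{t,h}(s,a)\ \ \text{(planning)}.
$$

Under evaluation, we require that $\Pi$ have, for each $n\ge1$, a $1/n$-net of size $(2+n)^{O(d^2)}$ in the metric $\sup_s\|\pi(\cdot|s)-\pi'(\cdot|s)\|_1$. This is not stated in [1], but the uniform convergence lemma imported there rests on a covering bound of this order. Planning needs no condition on $\Pi$, and the fairness bound needs none under either convention.

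**Surrogate optimization problem.** Let $\hat C_t$ be $C_t$ with $\hat{\mathbb P}_t$ in place of $\mathbb P$. ReFair [1, Eq. (6)] plays a solution $\pi_t$ of

$$
\max_{\pi\in\Pi}\ \mathbb E_{d_t,\pi}[\hat Q^\pi_{t,t}]\quad\text{subject to}\quad|\hat C_t(\pi)|\le\epsilon+c_t(\pi), \tag{4}
$$

where $c_t$ is the relaxation defined below.

### 3.2 Environment Learning

Write $\phi_{u,i}=\phi(s_{u,i},a_{u,i})$ and $\Lambda_t=I+\sum_{i<t}\sum_u\phi_{u,i}\phi_{u,i}^\top$. We set the ridge parameter to $1$; another fixed value changes only constants.

The model is updated in round $0$, and again whenever $\det\Lambda_t$ is at least twice its value at the preceding update. If $k\le t$ is the latest update round, then

$$
\hat r_t=\phi^\top\Lambda_k^{-1}\sum_{i<k,\,u}\phi_{u,i}r_{u,i},\qquad
\hat{\mathbb P}_tv=\phi^\top\Lambda_k^{-1}\sum_{i<k,\,u}\phi_{u,i}v(s_{u,i+1}),\qquad
\sigma_t=\|\phi\|_{\Lambda_k^{-1}}.
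$$

Let $\iota_k=\log((2+Uk)/\varsigma)$. For a sufficiently large constant $K$, put $\beta_k=KHd\sqrt{\iota_k}$ and $\beta_k'=K\sqrt{d\iota_k}$. The bonus and relaxation have the form and order given in [1, Lemma 3.3]:

$$
b_t=\beta_k\sigma_t,\qquad c_t(\pi)=\beta_k'\Big(\mathbb E_{d_t^{(1)},\pi}[\sigma_t]+w\,\mathbb E_{d_t^{(2)},\pi}[\sigma_t]\Big).
$$

The next two lemmas hold however the policies $\pi_t$ are selected.

**Lemma 3.1** (Estimation error). *With probability at least $1-\varsigma/4$, for all $t,h,\pi$ and at all state-action pairs,*

$$
|(\hat{\mathbb P}_t-\mathbb P)\chi|\le\beta_k'\sigma_t, \tag{5}
$$

$$
|\hat r_t-r+\gamma(\hat{\mathbb P}_t-\mathbb P)\hat V^\pi_{t,h}|\le b_t, \tag{6}
$$

*where $k$ is the latest update round at time $t$.*

**Slow switching.** Let $M$ be the number of updates in rounds $0,\dots,T$. Let $X_t=\max_u\sigma_t(s_{u,t},a_{u,t})\in[0,1]$. Taking the maximum lets one quantity control the population and both groups, whatever their sizes.

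**Lemma 3.2** (Total uncertainty). *We have $M\le1+d\log_2(1+UT)$. With probability at least $1-\varsigma/4$,*

$$
\sum_{t<T}\mathbb E_tX_t\le\Gamma:=2\sqrt{2MT}+2\ell.
$$

**Theoretical analysis.** Define

$$
J_t=\mathbb E_{d_t,\pi_t}[\hat Q^{\pi_t}_{t,t}],\qquad F_t=\mathbb E_{d_t}[\hat V^{\pi_{t-1}}_{t-1,t}].
$$

Thus $F_t$ is the value that the previous round's plan assigns to the current population, and $J_t$ is the value of the new plan. The *replanning loss* is

$$
\mathrm{Rep}(T)=\sum_{\substack{1\le t\le T\\ \text{no update in round }t}}(F_t-J_t).
$$

**Theorem 3.3.** *With probability at least $1-\varsigma$, ReFair satisfies*

$$
\mathrm{Regret}(T)\le O\Big(H^2\sqrt{d^3T\log(1/\varsigma)}\,\log(UT)\Big)+\gamma H\,\mathrm{Rep}(T),
$$

$$
\mathrm C_{\rm reg}(T)\le\epsilon T+O\Big((1+w)\,d\sqrt{T\log(1/\varsigma)}\,\log(UT)\Big).
$$

For $\epsilon=0$ and $\mathrm{Rep}(T)\le0$, these are the bounds of [1, Theorem 3.4], which treats $H$ as a constant. The original proof asserts, just after its Eq. (18), that $F_t-J_t$ is nonzero only at updates. That assertion gives $\mathrm{Rep}(T)=0$, so Theorem 3.3 covers every case in which that step is valid. Under evaluation, it is enough that $\pi_{t-1}$ remain feasible for (4) in each round without an update, since $F_t$ is then the objective value of a feasible policy.

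The appendix of [1] uses the single radius $\varrho_{\max}c_t(\pi_t)$ for all candidate policies, where $\varrho_{\max}=\max\pi_t^*/\pi_t$. Since $c_t(\pi_t^*)\le\varrho_{\max}c_t(\pi_t)$, our proof also covers that variant, with the same factor $\varrho_{\max}$ in the fairness bound.

## 4 THE REPLANNING LOSS

Problems (2) and (4) constrain only the current round. A plan can therefore count on taking an unfair action in the next round. When that round arrives, the constraint forbids the action and the plan postpones it again. This can repeat even when the model is accurate.

**Proposition 4.1.** *For each large $T$, there is an instance with $d=5$, $\gamma=1/2$, $w=1$, $\epsilon=0$ and $U=2T^{10}$, in which $\Pi$ consists of all stationary randomized policies and (2) is always feasible, with the following property. Under either convention of Section 3.1, ReFair has $\mathrm{Regret}(T)\ge T/4-3$ with probability tending to $1$.*

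Here $\log(UT)=O(\log T)$, so [1, Theorem 3.4] would give $\tilde O(\sqrt T)$ regret.

**A policy step that attains both rates.** For each state $s$, choose a set $\mathcal B(s)$ of at most $d$ actions whose features form a basis of $\mathrm{span}\{\phi(s,a)\}_a$ of maximum volume. This is a barycentric spanner [3]. Use the planning convention, under which $\hat Q_{t,t}$ does not depend on $\pi$. Let $\alpha=\sqrt{\ell/T}$, and replace (4) by the following rule, which need not lie in $\Pi$:

- With probability $1-\alpha$, recommend an action maximizing $\hat Q_{t,t}(s,\cdot)$.
- With probability $\alpha$, recommend a uniformly random action from $\mathcal B(s)$.

**Theorem 4.2.** *Under the assumptions of Section 2 alone, with probability at least $1-\varsigma$, this rule satisfies*

$$
\mathrm{Regret}(T)\le O\Big(H^2\sqrt{d^3T\log(1/\varsigma)}\,\log(UT)\Big),\qquad
\mathrm C_{\rm reg}(T)\le\epsilon T+3(1+w)\,d\sqrt{T\ell}.
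$$

The rule never estimates the retention gap. Its fairness bound holds because each user leaves at most once and (2) is feasible in every round. This shows how strong that feasibility assumption is, and the rule should not be read as advice for deployment.

## 5 RELATED WORK

**Learning in linear environments.** The individual techniques used here are known. Determinant doubling and the Gaussian averaging in Lemma 3.1 follow Abbasi-Yadkori et al. [2]. The net of optimistic value functions follows Jin et al. [6]. Zanette et al. [9] use a trace-determinant comparison to control bonuses between lazy updates, and Lemma 3.2 is a version of that idea for simultaneous users. The discounted regret is of the type introduced by Liu and Su [7]. Our optimism and telescoping steps follow [1] and Zhou et al. [10].

**Long-term fairness.** The closest work is [1], which supplies the model, the algorithm and the target rates. Its valid bonuses and compatible relaxations follow Deng et al. [4]. Their setting is episodic and constrains every step of a plan, so no replanning loss arises. Relaxing a constraint by each candidate policy's own uncertainty is standard in optimistic constrained learning [5]. Proposition 4.1 is an instance of time inconsistency in the sense of Strotz [8].

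## 6 CONCLUSION

One regression bound and one count of model updates suffice to analyze ReFair. Its fairness guarantee holds with no importance ratio. Its regret guarantee holds up to the replanning loss, which can be linear in $T$, and a different policy step recovers both rates. We leave open whether a method that enforces fairness along its whole plan can attain these rates without restarts.

## 7 APPENDIX

### 7.1 Theoretical Proofs for Section 3

We use three textbook facts.

- *Hoeffding's lemma.* If $|\xi|\le1$ and $\mathbb E\xi=0$, then $\mathbb Ee^{\lambda\xi}\le e^{\lambda^2/2}$.
- *Azuma–Hoeffding.* If $Z_t\in[-H,H]$ is $\mathcal F_{t+1}$-measurable, then $\sum_{t<T}(\mathbb E_tZ_t-Z_t)\le H\sqrt{2T\ell}$ with probability at least $1-\varsigma/4$.
- *Volume bound.* A ball of radius $R$ in an $m$-dimensional normed space has a $\rho$-net of size at most $(1+2R/\rho)^m$.

**Proof of Lemma 3.1:**

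Fix a deterministic round $k$, and put $n=Uk$ and $\Lambda=\Lambda_k$. List the earlier samples in time order as $(\phi_i,r_i,s_i')_{i\le n}$.

Consider a target $y_i=\chi(s_i')$, or $y_i=(r_i+\gamma V(s_i'))/H$ with $0\le V\le H$. Since $1+\gamma H=H$, the target lies in $[0,1]$. By (1), its mean function is $\phi^\top z_y$ with $\|z_y\|\le\sqrt d$.

Let $S_y=\sum_i\phi_i(y_i-\phi_i^\top z_y)$. The ridge estimate $\hat z_y=\Lambda^{-1}\sum_i\phi_iy_i$ satisfies $\hat z_y-z_y=\Lambda^{-1}(S_y-z_y)$, so

$$
|\phi^\top(\hat z_y-z_y)|\le\big(\|S_y\|_{\Lambda^{-1}}+\sqrt d\big)\|\phi\|_{\Lambda^{-1}}.
$$

It therefore suffices to bound $\|S_y\|_{\Lambda^{-1}}$ by $\beta_k'/2$ for (5), and by $\beta_k/(2H)$ for (6). For $k=0$ we have $S_y=0$. For $k\ge1$, we allow each claim failure probability $\delta_k=\varsigma/(16k^2)$. These probabilities total less than $\varsigma/4$.

***A fixed target.*** Applying Hoeffding's lemma one sample at a time gives

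$$
\mathbb E\exp\big(v^\top S_y-\tfrac12v^\top(\Lambda-I)v\big)\le1\qquad\text{for every }v\in\mathbb R^d.
$$

Averaging over $v\sim N(0,I)$ gives $\mathbb E\big[(\det\Lambda)^{-1/2}\exp(\frac12\|S_y\|_{\Lambda^{-1}}^2)\big]\le1$. Since $\det\Lambda\le(1+n)^d$, Markov's inequality shows that, with probability at least $1-\delta$,

$$
\|S_y\|_{\Lambda^{-1}}^2\le d\log(1+n)+2\log(1/\delta). \tag{7}
$$

The target $\chi$ with $\delta=\delta_k$ proves (5).

***All value targets.*** We always have $\|S_y\|_{\Lambda^{-1}}\le n$, so we may assume $\beta_k\le2Hn$. Every function (3) built from the data before round $k$ then has the form

$$
\big[\phi^\top z+\|B\phi\|\big]_0^H,\qquad\|z\|\le Hn,\quad\|B\|_{\rm op}\le2Hn,
$$

with $B=\beta_k\Lambda^{-1/2}$. The terminal value corresponds to $z=0$ and $B=0$.

Take deterministic $H/n$-nets of these two balls and, under evaluation, a $1/n$-net of $\Pi$. Their product has size $N$ with $\log N=O(d^2\iota_k)$. Rounding to the nets changes the value function by at most $3H/n$. It thus changes each summand of $S_y$ by at most $6/n$ in norm.

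Apply (7) to every net point with $\delta=\delta_k/N$. Then all value targets simultaneously satisfy $\|S_y\|_{\Lambda^{-1}}\le6+O(d\sqrt{\iota_k})$. The implied constant does not depend on $K$, so a large $K$ gives (6). ∎

**Proof of Lemma 3.2:**

The update rule gives $2^{M-1}\le\det\Lambda_T\le(1+UT)^d$, which bounds $M$.

Suppose rounds $k,\dots,t$ all use the model fitted in round $k$. For positive semidefinite $A$, we have $\det(I+A)\ge1+\operatorname{tr}A$. Taking $A=\Lambda_k^{-1/2}(\Lambda_t-\Lambda_k)\Lambda_k^{-1/2}$ gives

$$
2>\frac{\det\Lambda_t}{\det\Lambda_k}\ge1+\sum_{i=k}^{t-1}\sum_u\|\phi_{u,i}\|_{\Lambda_k^{-1}}^2\ge1+\sum_{i=k}^{t-1}X_i^2.
$$

Since $X_t\le1$, each model contributes at most $2$ to $\sum_iX_i^2$. By Cauchy–Schwarz, $\sum_{t<T}X_t\le\sqrt{2MT}$.

For any $\mathcal F_{t+1}$-measurable $Y_t\in[0,1]$, we have $\mathbb E_te^{-Y_t}\le1-\frac12\mathbb E_tY_t\le e^{-\mathbb E_tY_t/2}$. Hence $\exp\sum_{t<T}(\frac12\mathbb E_tY_t-Y_t)$ has mean at most $1$. By Markov's inequality, with probability at least $1-\varsigma/4$,

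$$
\sum_{t<T}\mathbb E_tY_t\le2\sum_{t<T}Y_t+2\ell. \tag{8}
$$

Take $Y_t=X_t$. ∎

**Proof of Theorem 3.3:**

Work on the events of the two lemmas. Note that $\Gamma=O(\sqrt{dT\log(UT)})$ and $\iota_T=O(\log(UT)\log(1/\varsigma))$.

***Fairness violation.*** By (5), $|\hat C_t(\pi)-C_t(\pi)|\le c_t(\pi)$ for every $\pi$. At $\pi=\pi_t^*$, this shows that $\pi_t^*$ is feasible for (4). At $\pi=\pi_t$, it gives

$$
|C_t(\pi_t)|\le\epsilon+2c_t(\pi_t)\le\epsilon+2(1+w)\beta_T'\,\mathbb E_tX_t.
$$

Summing yields $\mathrm C_{\rm reg}(T)\le\epsilon T+2(1+w)\beta_T'\Gamma$, which is the stated bound.

***Regret.*** The function $r+\gamma\mathbb P\hat V^\pi_{t,h+1}$ lies in $[0,H]$, so (3) and (6) give

$$
0\le\hat Q^\pi_{t,h}-\big(r+\gamma\mathbb P\hat V^\pi_{t,h+1}\big)\le2b_t. \tag{9}
$$

Under either convention, the left inequality and backward induction give $\hat Q^\pi_{t,h}\ge Q_h^\pi$. Since $\pi_t^*$ is feasible for (4), it follows that $V_t^*\le J_t$. Thus $\mathrm{Regret}(T)\le\Sigma:=\sum_{t<T}(J_t-W_t)$.

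The right inequality and the identity $W_t=\mathbb E_{d_t,\pi_t}[r]+\gamma\mathbb E_tW_{t+1}$ give

$$
J_t-W_t\le2\beta_T\,\mathbb E_tX_t+\gamma\,\mathbb E_t[F_{t+1}-W_{t+1}].
$$

All of $F_t,J_t,W_t$ lie in $[0,H]$. Sum over $t$, apply Azuma–Hoeffding, and write $F_t-W_t=(F_t-J_t)+(J_t-W_t)$:

$$
\begin{aligned}
\Sigma&\le2\beta_T\Gamma+H\sqrt{2T\ell}+\gamma\sum_{t=1}^T(F_t-W_t)\\
&\le2\beta_T\Gamma+H\sqrt{2T\ell}+\gamma\big(\mathrm{Rep}(T)+(M-1)H+\Sigma+2H\big).
\end{aligned}
$$

Rearranging,

$$
\Sigma\le2H\beta_T\Gamma+H^2\big(\sqrt{2T\ell}+M+1\big)+\gamma H\,\mathrm{Rep}(T). \tag{10}
$$

Since $M\le2T$, we have $M\le\Gamma$, and the stated bound follows. The total failure probability is at most $3\varsigma/4$. ∎

### 7.2 Theoretical Proofs for Section 4

**Proof of Proposition 4.1:**

***The instance.*** Each action has a deterministic outcome (reward, next state), and $\phi$ is the indicator vector of that outcome. There are five outcomes, so (1) holds with $d=5$.

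| State | Action *keep* | Action *drop* |
|---|---|---|
| $x$ | $(0,y)$ | $(1,o)$ |
| $y$ | $(0,x)$ | $(1,o)$ |
| $z$ | $(1,z)$ | $(0,o)$ |
| $o$ | $(0,o)$ | $(0,o)$ |

There are also five initial states, each forcing one outcome under both actions. Let $m=T^5$, and give each group $m^2$ users.

- In group 1, $m$ users start with outcome $(0,y)$, another $m$ with $(1,o)$, and the rest with $(0,x)$.
- In group 2, $m$ users start with outcome $(0,o)$ and the rest with $(1,z)$.

Then $C_0=0$. In later rounds, dropping everyone is exactly fair, so (2) is always feasible.

An outcome seen $N$ times at the latest update has $\sigma_t^2=1/(N+1)$, and its estimates equal the truth times $N/(N+1)$. Hence (5) and (6) hold surely. The model is updated in round 1, after which $\sigma_t\le m^{-1/2}$. Put $\eta=\beta_Tm^{-1/2}$. Then $T^2\eta\to0$, and $b_t\le\eta$ and $c_t\le2\eta$ for $t\ge1$.

For $t\ge1$, call $x$ the *main state* if $t$ is odd, and $y$ if $t$ is even. Let $p_t$ be the fraction of group 1 in the main state, and $q_t$ the fraction of group 2 in $z$. Put

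$$
G_t=p_t-q_t,\qquad B_t=\sum_{j=0}^{T-t}2^{-j},\qquad A_t=\tfrac12p_t+B_tq_t.
$$

From now on, $1\le t<T$.

***The comparator.*** Consider the policy that always drops in the non-main state among $x,y$. In the main state and in $z$ it keeps, except that it drops an expected fraction $|G_t|$ of the group with the larger of $p_t,q_t$. This policy is exactly fair in round $t$.

Each user in the main state earns at least $1/2$ under this policy. The return of group 2 falls short of $B_tq_t$ by at most $|G_t|\sum_j(j+1)2^{-j}\le4|G_t|$. Therefore

$$
2V_t^*\ge A_t-4|G_t|. \tag{11}
$$

***ReFair drops almost nobody.*** Let $e_t$ and $f_t$ be the expected fractions of groups 1 and 2 that $\pi_t$ drops from the main state and from $z$, respectively. Since $|C_t(\pi_t)|\le2c_t(\pi_t)$,

$$
|G_t-e_t+f_t|=O(\eta). \tag{12}
$$

By (9) and backward induction, $\hat Q$ exceeds the unconstrained optimal action value by at most $2H\eta$. The optimal values of (keep, drop) are $(1/2,1)$ at $x$ and $y$, and $(B_t,0)$ at $z$. As $B_t\ge1$,

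$$
2V_t^*\le2J_t\le A_t+\tfrac12e_t-f_t+O(\eta).
$$

With (11), this gives $f_t-\frac12e_t\le4|G_t|+O(\eta)$. Also, (12) gives $e_t\le f_t+|G_t|+O(\eta)$. Together they imply $e_t=O(|G_t|+\eta)$.

Given $\mathcal F_t$, the variable $G_{t+1}$ has mean $G_t-e_t+f_t$ and variance at most $m^{-2}$. Since $|G_1|=1/m$, (12) shows that $\mathbb E|G_t|=O(\eta)$ uniformly in $t$. Hence

$$
\mathbb E[1-p_T]=\frac2m+\sum_{t=1}^{T-1}\mathbb Ee_t=O(T\eta).
$$

***The regret.*** Let $\delta_t=\mathbb E_t[1-p_T]$, so that $p_t\ge1-\delta_t$. Users in group 1 earn reward only when dropped, and a drop in round $T$ is discounted by $2^{t-T}$. Thus $2W_t\le B_tq_t+\delta_t+1/m+2^{t-T}$. With (11),

$$
2(V_t^*-W_t)\ge\tfrac12-2^{t-T}-\Big(4|G_t|+\tfrac32\delta_t+\tfrac1m\Big).
$$

The terms in parentheses are nonnegative, and their sum over $t$ has mean $O(T^2\eta)\to0$. By Markov's inequality, this sum is at most $1/2$ with probability tending to $1$. Round $0$ contributes at least $-2$ to the regret, so on that event $\mathrm{Regret}(T)\ge T/4-3$. ∎

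**Proof of Theorem 4.2:**

***Regret.*** The derivation of (10) did not use the fact that $\pi_t$ solves (4), so it applies to the new rule. Under planning,

$$
V_t^*\le\mathbb E_{d_t}\big[\max_a\hat Q_{t,t}\big]\le J_t+\alpha H.
$$

In a round without an update, the middle quantity equals $F_t$. Hence $\mathrm{Rep}(T)\le\alpha HT$ and $\mathrm{Regret}(T)\le\Sigma+\alpha HT$. Since $\alpha T=\sqrt{T\ell}$, (10) gives the claim.

***Fairness violation.*** By Cramer's rule and maximality of the volume, every $\phi(s,a)$ is a combination of the features of $\mathcal B(s)$ with coefficients in $[-1,1]$. The departure probability is nonnegative and linear in $\phi$, so

$$
\mathbb P(o|s,a)\le\sum_{a'\in\mathcal B(s)}\mathbb P(o|s,a')\le\frac d\alpha\sum_{a'}\pi_t(a'|s)\,\mathbb P(o|s,a').
$$

Let $\lambda_t^{(g)}(\pi)$ be the expected fraction of group $g$ that newly departs in round $t$ under $\pi$. The display shows that both $\lambda_t^{(g)}(\pi_t^*)$ and $\lambda_t^{(g)}(\pi_t)$ lie in $[0,\frac d\alpha\lambda_t^{(g)}(\pi_t)]$. Since $\mathbb E_{d_t^{(g)},\pi}[\mathbb P\chi]=\mathbb E_{d_t^{(g)}}[\chi]-\lambda_t^{(g)}(\pi)$,

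$$
|C_t(\pi_t)|\le|C_t(\pi_t^*)|+\frac d\alpha\Big(\lambda_t^{(1)}(\pi_t)+w\lambda_t^{(2)}(\pi_t)\Big)\le\epsilon+\frac{(1+w)d}{\alpha}\,\mathbb E_tY_t.
$$

Here $Y_t$ is the average of the two realized departure fractions, with weights proportional to $1$ and $w$. Each user departs at most once, so $\sum_tY_t\le1$. By (8), outside a further event of probability $\varsigma/4$, we have $\sum_{t<T}\mathbb E_tY_t\le2+2\ell\le3\ell$. Substituting $\alpha=\sqrt{\ell/T}$ completes the proof. ∎
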